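# A simple proof of the bounds for testing signed majorities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *signed majority* is a function $\mathrm{sign}(\sigma\cdot x)$ on $\{+1,-1\}^n$ with $\sigma\in\{+1,-1\}^n$. Ron and Servedio proved that this class has an efficient adaptive tester making $\mathrm{poly}(\log n,1/\epsilon)$ queries, and that non-adaptive testers need $n^{\Omega(1)}$ queries. We give short, self-contained proofs of both statements.

- (Upper bound) We give a tester that makes $\tilde O((\log n)^5/\epsilon^3)$ queries, where the original makes $\tilde O((\log n)^9/\epsilon^8)$. It uses binary search, and its soundness rests on one variance computation. No Fourier analysis is needed.
- (Lower bound) We prove a non-adaptive lower bound of $\Omega(n^{1/6})$, where the original is $\Omega(n^{1/12})$. Taylor's theorem in one variable takes the place of a multidimensional invariance principle.

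The tester is based on the fact that $O(\log^3 n)$ queries to $\mathrm{sign}(\sigma\cdot x)$ determine any partial sum $\sum_{i\in I}\sigma_ix_i$ exactly.

## 1 Introduction

### 1.1 Background and motivation

Matulef, O'Donnell, Rubinfeld and Servedio [8] showed that halfspaces over $\{+1,-1\}^n$ can be tested with $\mathrm{poly}(1/\epsilon)$ queries. In [9] they found that the problem becomes harder when the weights are required to be $\pm1$ and the threshold to be $0$. For constant $\epsilon$, they placed the non-adaptive complexity of testing these *signed majorities* between $\Omega(\log n)$ and $O(\sqrt n)$.

Ron and Servedio [13] then gave an adaptive tester with $\mathrm{poly}(\log n,1/\epsilon)$ queries and raised the non-adaptive lower bound to $\Omega(n^{1/12})$. Their tester repeatedly fixes about half of the remaining variables. At each stage it searches for a nearly unbiased restriction, rules out large Fourier coefficients, and compares the degree-1 coefficients before and after the restriction, using an estimator from [8]. The analysis follows the error in these coefficients through all the stages. Related staged restrictions were later used to test monotonicity of halfspaces [6]. We know of no other proof of a polylogarithmic bound for signed majorities.

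The lower bound in [13] analyzes a construction of [9] by the method of Blais and O'Donnell [2], which relies on an invariance principle from [7, 10].

### 1.2 Our results: Elementary proofs of both bounds

We prove both main theorems of [13], with better exponents.

**Theorem 1** *Signed majorities on $n\ge2$ variables can be $\epsilon$-tested by an adaptive algorithm that runs in time $\mathrm{poly}(n,1/\epsilon)$ and whose number of queries is*
$$O\!\left(\frac{(\log n)^5}{\epsilon^3}\cdot\log\frac{2\log n}{\epsilon}\right).$$

**Theorem 2** *For $\epsilon=1/5$, every non-adaptive tester for signed majorities makes $\Omega(n^{1/6})$ queries, and every adaptive tester makes $\Omega(\log n)$ queries.*

The proofs use only textbook probability and calculus. The main contribution is the proof of Theorem 1. The proof of Theorem 2 streamlines the known moment-matching argument, and we do not claim a record for its exponent. The multidimensional central limit theorem of Chen, Servedio and Tan [5, Theorem 5], a much heavier tool, would give $\tilde\Omega(n^{1/5})$.

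### 1.3 A high-level discussion of the ideas behind the tester

Suppose that $f(x)=\mathrm{sign}(\sigma\cdot x)$. A binary search between $x$ and $-x$ finds a point at which the linear form equals $0$ or $1$, and parity tells us which. Such nearly balanced points serve two purposes. They let us cancel unwanted coordinates, and so learn the sign of $\sigma\cdot v$ for any $v\in\{+1,0,-1\}^n$. They also let us pass from $v$ to a vector $v'$ with $\sigma\cdot v'=\lfloor\sigma\cdot v/2\rfloor$. Repeated halving reveals the binary digits of $\sigma\cdot v$.

Now run this deterministic procedure on an arbitrary $f$, and call the result $L(v)$. The tester checks that $f(x)=\mathrm{sign}(L(x))$ at a random $x$. It also checks that the value of $L$ on a random dyadic block of $x$ is the sum of its values on the two halves of the block.

The value $L(x)$ equals a linear form with $\pm1$ weights, read off from the single coordinates, plus the additivity errors of all the blocks. We force $L$ to be odd, so that the errors on each level are independent and have mean zero. Their variances therefore add. If the check rarely fails, the total error is much smaller than $\sqrt n$, and it seldom changes the sign.

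Several ingredients have earlier sources. Counting by repeated halving is the idea behind the known way to count counterfeit coins with $O(\log^2n)$ weighings on a balance (see Purdy [12]). Binary search for a sensitive edge was used for halfspaces by Belovs and Blais [1], and Posobin [11] used binary search to find balanced sets with majority queries. Local additivity checks go back to Blum, Luby and Rubinfeld [3]. Checking consistency across $O(\log n)$ scales is also the plan of [13], where the objects compared are Fourier coefficients of restrictions.

## 2 Preliminaries

### 2.1 Basic definitions

Let $\mathrm{sign}(t)=+1$ for $t\ge0$ and $\mathrm{sign}(t)=-1$ for $t<0$. For $\sigma\in\{+1,-1\}^n$ put $\mathrm{Maj}_\sigma(x)=\mathrm{sign}(\sigma\cdot x)$, and let $\mathrm{SMAJ}$ be the set of these functions. A random $x$ is always uniform in $\{+1,-1\}^n$.

**Definition 1 (Testing)** *Write $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$. A function $f:\{+1,-1\}^n\to\{+1,-1\}$ is $\epsilon$-far from $\mathrm{SMAJ}$ if $\mathrm{dist}(f,\mathrm{Maj}_\sigma)>\epsilon$ for all $\sigma$. An $\epsilon$-tester is a randomized algorithm that queries $f$, accepts members of $\mathrm{SMAJ}$ with probability at least $2/3$, and rejects $\epsilon$-far functions with probability at least $2/3$. It is non-adaptive if its queries do not depend on the answers it receives.*

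We assume that $0<\epsilon\le1$ and $n\ge2$, and we set $d=\lceil\log_2n\rceil$.

**Notation for partial vectors.** Let $V=\{+1,0,-1\}^n$, and let $e_1,\dots,e_n$ be the standard basis vectors. For $v\in V$, the number of nonzero entries is denoted $|v|$. For $I\subseteq[n]$, the vector $x_I\in V$ agrees with $x$ on $I$ and is zero elsewhere. For all $\sigma\in\{+1,-1\}^n$ and $v\in V$,
$$\sigma\cdot v\equiv|v|\pmod 2.\tag{1}$$

**Definition 2 (Random split)** *For $0\le j\le d$, let $P_j$ be the partition of $[n]$ into consecutive blocks of length $2^j$, the last of which may be shorter. For $j\ge1$, each $I\in P_j$ is the union of one or two blocks of $P_{j-1}$. Call them $I'$ and $I''$, with $I''=\emptyset$ if there is only one. To draw a random split $(I,I',I'')$, choose $j\in[d]$ and $i\in[n]$ uniformly and independently, and let $I$ be the block of $P_j$ that contains $i$.*

### 2.2 Results from probability

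Let $S$ be a sum of $m$ independent uniform signs. Hoeffding's inequality states that for $K>0$,
$$\Pr[S^2>Km]\le2e^{-K/2}.\tag{2}$$
For $m\ge1$, each value of $S$ has probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le1/\sqrt m$. The possible values are spaced $2$ apart, so for every $t\ge0$,
$$\Pr[|S|\le t]\le(t+1)/\sqrt m.\tag{3}$$

## 3 Two Technical Claims

The first claim describes the outcome of a binary search.

**Lemma 1** *Let $w\in V$, and let $g$ be a $\pm1$-valued function on the vectors in $V$ that have the same support as $w$. Suppose that $g(w)\ne g(-w)$.*

1. *With at most $d$ further evaluations of $g$, one can deterministically find two such vectors $u^+,u^-$ that differ in a single coordinate and satisfy $g(u^+)=+1$ and $g(u^-)=-1$.*
2. *Suppose also that $g(u)=\mathrm{sign}(\sigma\cdot(z+u))$, where $\sigma\in\{+1,-1\}^n$ and the support of $z\in V$ is disjoint from that of $w$. Let $r=(|z|+|w|)\bmod2$. Then $\sigma\cdot(z+u^+)=r$ and $\sigma\cdot(z+u^-)=r-2$.*

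**Proof:** Negating the nonzero entries of $w$ from left to right gives a path from $w$ to $-w$ with at most $2^d$ edges. Bisect it repeatedly, always keeping the half on whose endpoints $g$ differs. This proves Part 1.

In Part 2, the two integers differ by $2$. The first is nonnegative and the second is negative, so the first is $0$ or $1$. By (1) it equals $r$. ∎

The second claim says that a function which is usually additive on a random split is close to a linear form.

**Lemma 2** *Let $L:V\to\mathbb R$ satisfy $L(-v)=-L(v)$ and $L(v)^2\le K|v|$ for all $v$. Let*
$$p=\Pr[L(x_I)\ne L(x_{I'})+L(x_{I''})]$$
*for a random $x$ and an independent random split. Then*
$$\mathrm E\Big[\Big(L(x)-\sum_{i=1}^nL(e_i)\,x_i\Big)^2\Big]\le9Kd^2np.$$

**Proof:** For $j\in[d]$ and $I\in P_j$, define
$$D_{j,I}=L(x_I)-L(x_{I'})-L(x_{I''}),\qquad Z_j=\sum_{I\in P_j}D_{j,I}.$$
Since $L$ is odd, $L(0)=0$ and $L(x_{\{i\}})=L(e_i)x_i$. Thus $Z_j=\sum_{I\in P_j}L(x_I)-\sum_{J\in P_{j-1}}L(x_J)$, and these differences telescope:
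$$L(x)-\sum_iL(e_i)x_i=Z_1+\dots+Z_d.$$

Fix $j$. The variables $D_{j,I}$ depend on disjoint sets of coordinates, so they are independent. Each is an odd function of $x$, so it has mean zero. Also $|D_{j,I}|\le3\sqrt{K|I|}$. Hence
$$\mathrm E[Z_j^2]=\sum_{I\in P_j}\mathrm E[D_{j,I}^2]\le9Kn\,p_j,\qquad\text{where } p_j=\sum_{I\in P_j}\frac{|I|}n\Pr[D_{j,I}\ne0].$$
By Definition 2, $p_1+\dots+p_d=dp$. The Cauchy–Schwarz inequality now gives
$$\mathrm E[(Z_1+\dots+Z_d)^2]\le d\sum_j\mathrm E[Z_j^2]\le9Kd^2np.\qquad∎$$

## 4 A $\mathrm{poly}(\log n,1/\epsilon)$-Query Adaptive Tester

### 4.1 Subroutines for the tester

Both subroutines are deterministic, and they return a value for every $f$. Once $f$ is fixed, they therefore define fixed functions on $V$.

#### 4.1.1 Finding the sign of a partial sum.

> **Algorithm 1: $\mathrm{Sgn}(v)$, for $v\in V$**
>
> 1. Let $w_i=1$ where $v_i=0$, and $w_i=0$ elsewhere.
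> 2. If $f(v+w)=f(v-w)$, return this value.
> 3. Otherwise, apply Lemma 1 to $w$ and $g(u)=f(v+u)$ to obtain $u^+,u^-$. Return $f(v-u^+)$ if $n$ is even, and $f(v-u^-)$ if $n$ is odd.

**Lemma 3** *Algorithm 1 makes $O(d)$ queries and returns $\pm1$. If $f=\mathrm{Maj}_\sigma$, then $\mathrm{Sgn}(v)=\mathrm{sign}(\sigma\cdot v)$ for every $v\in V$.*

**Proof:** There are at most $d+3$ queries, all of them points of $\{+1,-1\}^n$. Let $f=\mathrm{Maj}_\sigma$ and $s=\sigma\cdot v$. For every $u$,
$$\sigma\cdot(v+u)+\sigma\cdot(v-u)=2s.$$
If the two terms on the left have the same sign, then $s$ has that sign too. So Step 2 is correct.

For Step 3, use Part 2 of Lemma 1 with $z=v$, noting that $|v|+|w|=n$. If $n$ is even, then $\sigma\cdot(v+u^+)=0$, so $\sigma\cdot(v-u^+)=2s$. If $n$ is odd, then $\sigma\cdot(v+u^-)=-1$, so $\sigma\cdot(v-u^-)=2s+1$. As $s$ is an integer, both $2s$ and $2s+1$ have the sign of $s$. ∎

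#### 4.1.2 Finding the value of a partial sum.

> **Algorithm 2: $\mathrm{Sum}(v)$, for $v\in V$**
>
> 1. Let $b:=\mathrm{Sgn}(v)$ and $v^0:=bv$.
> 2. For $j=0,\dots,d-1$:
>    - (a) If $\mathrm{Sgn}(v^j)=\mathrm{Sgn}(-v^j)$, let $v^{j+1}:=0$.
>    - (b) Otherwise, apply Lemma 1 to $w=v^j$ and $g=\mathrm{Sgn}$, and let $v^{j+1}:=(v^j-u^+)/2$.
> 3. Return $b\sum_{j=0}^d2^j\,(|v^j|\bmod2)$.

**Lemma 4** *Algorithm 2 makes $O(d^3)$ queries and returns an integer. If $f=\mathrm{Maj}_\sigma$, then $\mathrm{Sum}(v)=\sigma\cdot v$ for every $v\in V$.*

**Proof:** In Step 2(b) the vectors $u^+$ and $v^j$ have the same support, so $v^{j+1}\in V$. There are $O(d^2)$ calls to Algorithm 1, which gives the query bound.

Let $f=\mathrm{Maj}_\sigma$ and $s_j=\sigma\cdot v^j$. By Lemma 3, $s_0=|\sigma\cdot v|\le2^d$. We claim that $s_{j+1}=\lfloor s_j/2\rfloor$. In Step 2(a), $s_j$ and $-s_j$ have the same sign, so $s_j=0=s_{j+1}$. In Step 2(b), Lemma 1 with $z=0$, together with (1), gives $\sigma\cdot u^+=s_j\bmod2$. The claim follows.

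By (1) again, $|v^j|\bmod2=s_j\bmod2$, which is the $j$-th binary digit of $s_0$. The output is therefore $bs_0=\sigma\cdot v$. ∎

### 4.2 The Algorithm

Set
$$K=\lceil12\ln(d/\epsilon)\rceil+48,\qquad T=\lceil2200\,Kd^2/\epsilon^3\rceil.$$
We adjust $\mathrm{Sum}$ so that Lemma 2 applies whatever $f$ is. Let $\alpha(v)=(\mathrm{Sum}(v)-\mathrm{Sum}(-v))/2$. Define $L(\pm e_i)=\pm\mathrm{Sgn}(e_i)$, and for $|v|\ne1$ define
$$L(v)=\begin{cases}\alpha(v)&\text{if }\alpha(v)^2\le K|v|,\\0&\text{otherwise.}\end{cases}$$
For every $f$, this definition ensures that
$$L(-v)=-L(v),\qquad L(v)^2\le K|v|,\qquad L(e_i)\in\{+1,-1\},\qquad 2L(v)\in\mathbb Z.\tag{4}$$

> **Algorithm 3: Tester for signed majorities**
>
> 1. Repeat $T$ times, independently:
>    - (a) Draw a random $x$ and an independent random split $(I,I',I'')$.
>    - (b) Reject if $f(x)\ne\mathrm{sign}(L(x))$ or $L(x_I)\ne L(x_{I'})+L(x_{I''})$.
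> 2. Accept.

**Lemma 5 (Completeness)** *Algorithm 3 rejects each $f=\mathrm{Maj}_\sigma$ with probability less than $1/3$.*

**Proof:** By Lemmas 3 and 4, $L(v)=\sigma\cdot v$ whenever $(\sigma\cdot v)^2\le K|v|$. A round can therefore reject only if this inequality fails for one of $x,x_I,x_{I'},x_{I''}$. By (2), this has probability at most $8e^{-K/2}$. Since $T\le2201K(d/\epsilon)^3$, the total rejection probability is at most
$$8Te^{-K/2}\le8\cdot2201\cdot\big(Ke^{-K/4}\big)\cdot\big((d/\epsilon)^3e^{-K/4}\big)\le8\cdot2201\cdot2\cdot e^{-12}<\tfrac13.\qquad∎$$

**Lemma 6 (Soundness)** *Algorithm 3 accepts each $f$ that is $\epsilon$-far from $\mathrm{SMAJ}$ with probability less than $1/3$.*

**Proof:** Let $\rho$ be the probability that a single round rejects. Define $\sigma\in\{+1,-1\}^n$ by $\sigma_i=L(e_i)$, and put $\Delta(x)=L(x)-\sigma\cdot x$. By (4) and Lemma 2,
$$\mathrm E[\Delta^2]\le9Kd^2n\rho.$$

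Let $t=\epsilon\sqrt n/9$. If $L(x)$ and $\sigma\cdot x$ have different signs, then $\Delta(x)\ne0$ and $|\sigma\cdot x|\le|\Delta(x)|$. So whenever $f(x)\ne\mathrm{Maj}_\sigma(x)$, one of three events occurs.

1. $f(x)\ne\mathrm{sign}(L(x))$. This has probability at most $\rho$.
2. $|\Delta(x)|\ge t$. By Markov's inequality, this has probability at most $\mathrm E[\Delta^2]/t^2\le729Kd^2\rho/\epsilon^2$.
3. $0<|\Delta(x)|<t$ and $|\sigma\cdot x|\le t$. Since $2\Delta(x)$ is an integer, this is impossible unless $t>1/2$. In that case (3) bounds its probability by $3t/\sqrt n=\epsilon/3$.

It follows that
$$\epsilon<\mathrm{dist}(f,\mathrm{Maj}_\sigma)\le730Kd^2\rho/\epsilon^2+\epsilon/3.$$
Hence $\rho>\epsilon^3/(1095Kd^2)>2/T$, and the acceptance probability is $(1-\rho)^T<e^{-2}<1/3$. ∎

**Proof of Theorem 1:** Lemmas 5 and 6 show that Algorithm 3 is an $\epsilon$-tester. Each round evaluates $f$ once and $L$ four times, so the number of queries is $O(Td^3)=O(Kd^5/\epsilon^3)$. Forming each query takes $O(n)$ operations, which gives the time bound. ∎

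## 5 A polynomial lower bound for non-adaptive testing

As in [2, 9, 13], we compare two random halfspaces whose weights have matching low moments. We use Lindeberg's replacement method, which also underlies [7, 10]. The benefit of matching more than two moments was exploited in [4].

Two choices keep the proof short. Most weights of our no-functions are zero, which makes their distance from $\mathrm{SMAJ}$ easy to bound. We also smooth with a spherical Gaussian, which turns each replacement into a problem in one variable.

### 5.1 The construction

Let $\sigma$ be uniform in $\{+1,-1\}^n$. Independently, let $\nu$ have independent entries, each equal to $0$ with probability $3/4$ and to each of $+2,-2$ with probability $1/8$. Put $f_\nu(x)=\mathrm{sign}(\nu\cdot x)$. The first three moments of both $\sigma_i$ and $\nu_i$ are $0,1,0$.

Call $\nu$ *typical* if its support has size between $n/8$ and $n/2$. By Chebyshev's inequality, $\nu$ is typical with probability $1-O(1/n)$.

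**Lemma 7** *For all sufficiently large $n$ and all typical $\nu$, the function $f_\nu$ is $1/5$-far from $\mathrm{SMAJ}$.*

**Proof:** Choose a set $J$ of size $\lfloor n/2\rfloor$ containing the support of $\nu$. Let $x'$ be $x$ with the coordinates outside $J$ negated, so that $f_\nu(x)=f_\nu(x')$.

Fix $\tau\in\{+1,-1\}^n$, and put $X=\tau\cdot x_J$ and $Y=\tau\cdot x_{[n]\setminus J}$. If $|Y|>|X|$, then $\mathrm{Maj}_\tau(x)\ne\mathrm{Maj}_\tau(x')$, so $f_\nu$ and $\mathrm{Maj}_\tau$ disagree at $x$ or at $x'$. Thus
$$2\,\mathrm{dist}(f_\nu,\mathrm{Maj}_\tau)\ge\Pr[|Y|>|X|].$$
The right side depends only on $n$. It tends to $1/2$, because $X/\sqrt{n/2}$ and $Y/\sqrt{n/2}$ are independent and each converges in distribution to a standard Gaussian. ∎

**Lemma 8** *For a deterministic non-adaptive algorithm with $q\ge1$ queries, the probabilities of accepting $\mathrm{Maj}_\sigma$ and of accepting $f_\nu$ differ by $O(q/n^{1/6}+q^2/n^{1/3})$.*

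**Proof of Theorem 2:** By Lemma 7, a $1/5$-tester accepts $f_\nu$ with probability at most $1/3+o(1)$. It accepts $\mathrm{Maj}_\sigma$ with probability at least $2/3$. Some fixing of its random choices preserves a gap of $1/3-o(1)$. If the tester is non-adaptive, Lemma 8 then forces $q=\Omega(n^{1/6})$.

An adaptive tester with $q$ queries becomes non-adaptive if, after making its random choices, we query all of the fewer than $2^q$ internal nodes of its decision tree. This gives the bound $\Omega(\log n)$. ∎

### 5.2 Proof of Lemma 8

Let $Q\in\{+1,-1\}^{q\times n}$ have the queries as its rows. For $y\in\mathbb R^q$, let $A(y)=1$ if the algorithm accepts the answers $\mathrm{sign}(y_1),\dots,\mathrm{sign}(y_q)$, and let $A(y)=0$ otherwise. We must compare $\mathrm E[A(Q\sigma)]$ with $\mathrm E[A(Q\nu)]$.

Put $r=n^{1/3}$, let $G\sim N(0,r^2I_q)$ be independent of $\sigma$ and $\nu$, and define $\Psi(y)=\mathrm E_G[A(y+G)]$.

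**Replacing $A$ by $\Psi$.** If $A(y+G)\ne A(y)$, then $|y_k|\le|G_k|$ for some $k$. Each entry of $Q\sigma$ is a sum of $n$ independent uniform signs. Conditioned on the support of a typical $\nu$, each entry of $Q\nu$ is twice a sum of at least $n/8$ such signs. Apply (3) with $t=|G_k|$, use $\mathrm E|G_k|\le r$, and sum over $k$. For both $\omega=\sigma$ and $\omega=\nu$ this gives
$$\big|\mathrm E[A(Q\omega)]-\mathrm E[\Psi(Q\omega)]\big|\le q(r+1)\sqrt{8/n}+O(1/n)=O(q/n^{1/6}).\tag{5}$$

**Replacing $\sigma$ by $\nu$.** Fix $y\in\mathbb R^q$, let $c$ be the $i$-th column of $Q$, and put $\psi(t)=\Psi(y+tc)$. Let $\lambda=\sqrt q/r$. Since $\|c\|_2=\sqrt q$, we can write $G=\xi c/\lambda+G'$, where $\xi$ is a standard Gaussian and $G'$ is orthogonal to $c$ and independent of $\xi$.

Let $h(u)=\mathrm E_{G'}[A(y+uc/\lambda+G')]\in[0,1]$, and let $\varphi$ be the standard Gaussian density. Then
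$$\psi(t)=\mathrm E[h(\xi+\lambda t)]=\int h(u)\,\varphi(u-\lambda t)\,du.$$
Differentiating under the integral gives $|\psi^{(4)}(t)|\le\lambda^4\int|\varphi^{(4)}|=O(\lambda^4)$ for all $t$.

Expand $\psi$ about $0$ to third order. The Taylor polynomial has the same expectation at $\sigma_i$ as at $\nu_i$, and both variables are bounded by $2$ in absolute value. Therefore
$$\big|\mathrm E[\Psi(y+\sigma_ic)]-\mathrm E[\Psi(y+\nu_ic)]\big|=O(\lambda^4),$$
uniformly in $y$.

Now replace $\sigma_i$ by $\nu_i$ for $i=1,\dots,n$ in turn. At each step, condition on the other $n-1$ weights and take $y$ to be their contribution. Summing the $n$ errors gives
$$\big|\mathrm E[\Psi(Q\sigma)]-\mathrm E[\Psi(Q\nu)]\big|=O(n\lambda^4)=O(q^2/n^{1/3}).\tag{6}$$
Combining (5) and (6) proves the lemma. ∎
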